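\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{process}{The Sampling Process}

\newcommand{\Gen}{\textnormal{\textsc{Gen}}}
\newcommand{\Disc}{\textnormal{\textsc{Disc}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Proof of the Sampling Theorem\\ of Generative Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative social choice summarizes the opinions of a population by a slate of
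$k$ statements, which are written by an oracle. Fish et al.\ proved that, if
preferences have VC dimension $d$, showing the oracle
$O(k^4(d+\log\frac k\delta))$ participants at a time is enough to obtain
\emph{balanced justified representation} with probability $1-\delta$. Their
proof relies on sharp bounds from agnostic and transductive learning. We give an
elementary, self-contained proof for the same process. It compares a fair sample
with samples tilted toward each possible coalition, and counts the tilted
samples using the Sauer--Shelah lemma. It needs no chaining, symmetrization, or
recursive subsampling, and it quotes no tail bound other than Markov's
inequality. It also gives the smaller query size
$O(k^3(d\log 2k+\log\frac1\delta))$.
\end{abstract}

\section{Introduction}

A summary of public opinion should give each viewpoint room in proportion to its
support. For a fixed list of candidate statements, the theory of committee
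elections makes this demand precise and shows how to meet it. \citet{Fish}
extend the theory to the setting where any statement is a candidate, and where a
large language model, treated as an oracle, drafts statements for groups of
participants.

A language model, however, can only read a limited number of opinions at once.
Whether the approach scales therefore depends on Theorem~6 of \citet{Fish}, their
main positive result, which we call the \emph{sampling theorem}. It says that,
for preferences of bounded VC dimension, the oracle only needs to see random
samples whose size is independent of the population. The process behind this
theorem is a simple greedy rule, but its analysis takes several pages and
imports substantial results from learning theory.

In this paper, we prove the sampling theorem from first principles.

\subsection{How Tilting Addresses the Obstacles to a Short Proof}

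The greedy rule has to estimate the support of every statement to within a
fraction $\epsilon=1/(4k^2)$ of the population. Two obstacles stand in the way
of an elementary analysis.

\begin{itemize}
\item \emph{A Spare Logarithm.} The classical bound of \citet{VC} asks for about
$\epsilon^{-2}d\log(1/\epsilon)$ samples, which exceeds the bound in the theorem
by a factor of $\log k$. The usual way to remove such a factor is chaining. But
the rule only needs to know on which side of a threshold near $1/k$ the support
lies. At this threshold the variance is at most $1/k$, so we can save a factor
of $k$ and afford the logarithm.

\item \emph{Too Many Coalitions.} The number of possible sets of supporters
grows with the population, so a union bound over them is too weak. Instead, we
consider for each such set $R$ a lottery that is slightly \emph{tilted} for or
against the members of $R$. A sample that misjudges $R$ is exponentially
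likelier under this lottery than under the fair one. Yet when all these
lotteries are run with the same tickets, they produce only a few distinct
samples. These two facts force bad samples to be rare.
\end{itemize}

\subsection{Our Results: The Sampling Theorem in Two Components}

Theorem~\ref{thm:main} shows that the process of \citet{Fish}, with their
thresholds and their sampling without replacement, succeeds with probability
$1-\delta$ once the sample size is at least
\[
256\,k^3\bigl((2d+6)\ln(4k)+\ln(1/\delta)\bigr).
\]
This contains the sampling theorem and improves its query size by a factor of
order $k/\log 2k$.

The proof has two components. The first is deterministic: accurate samples lead
to a representative slate (Section~\ref{sec:first}). Here we only condense the
argument of \citet{Fish}. The second shows that random samples are accurate
(Section~\ref{sec:second}). This is where the difficulty of the theorem lies, and
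our proof of it is the contribution of this paper.

\subsection{Related Work}

\citet{Fish} obtain accurate samples from a uniform convergence lemma, which
they prove in two regimes. For large populations, they reduce to the sharp
agnostic learning bound for independent samples \citep[Thm.~6.8]{SB}. For
smaller ones, they estimate the transductive Rademacher complexity of
\citet{EP}, using results of \citet{BM}. We use none of these results. Their
greedy argument, which we keep, goes back to \citet{Aziz}.

It is well known that small sets can be estimated more precisely than large
ones; the optimal uniform bound is due to \citet{LLS}. Closest to our aim is the
simplified treatment by \citet{CM}. Their Theorem~3 could replace our
Lemma~\ref{lem:sample} and would give the same query size up to constants. This
is the simplest route to the sampling theorem that we can assemble from the
literature. That theorem is proved either by symmetrization with a ghost sample
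or, as \citet{CM} do, by induction over nested samples. The induction combines a
Chernoff bound for the hypergeometric distribution with the Sauer--Shelah lemma,
composes the errors of successive samples, and solves a recurrence for the
sample size. Our proof keeps the Sauer--Shelah lemma and replaces the rest by
one likelihood ratio and one coupling.

We have not seen the argument in this form, but its ingredients are familiar.
Exponential tilting is the standard device of large deviations \citep{Cramer}.
Coupling random sets through uniform labels is common in the theory of random
graphs, as is conditioning on the size of a random set, for which we use a crude
form of Pittel's inequality \citep[Ch.~1]{JLR}. In the language of information
theory, we bound the sum of maximum likelihoods introduced by \citet{Shtarkov},
and our coupling is an instance of the data-processing inequality for maximal
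leakage \citep{IWK}.

Finally, several recent papers study neighboring questions. \citet{BFP} add
statement costs and inexact queries to generative social choice. \citet{Kehne}
bounds the total number of sampled ballots needed for justified representation
with finitely many candidates, whereas we bound the size of each generative
query. \citet{Kraiczy} apply VC bounds to transfer approximate proportionality
from a sample to a population.

\section{Model}

We work in the model of \citet{Fish}. There is a set $N$ of $n$ agents and a
possibly infinite set $\cU$ of statements. Agent $i$ has utility
$u_i(\alpha)\in\mathbb R$ for statement $\alpha$. The task is to choose a
\emph{slate} $\alpha_1,\dots,\alpha_k$ of statements, with repetitions allowed.

For $S\subseteq N$, we denote the \emph{sets of supporters} within $S$ by
\[
S(\alpha,\theta)=\{i\in S: u_i(\alpha)\ge\theta\},
\qquad
\cR_S=\{S(\alpha,\theta):\alpha\in\cU,\ \theta\in\mathbb R\}.
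\]

\subsection{Queries}

A process learns about statements and utilities from two oracles.
\begin{description}
\item[Discriminative Queries.] The answer to $\Disc(i,\alpha)$ is $u_i(\alpha)$.
\item[Generative Queries.] For $Y\subseteq N$ and $1\le r\le|Y|$, the answer to
$\Gen(Y,r)$ is any statement $\alpha$ for which the $r$th largest entry of
$(u_i(\alpha))_{i\in Y}$ is as large as possible. The \emph{size} of this query
is $|Y|$.
\end{description}
Thus, if some statement gives utility at least $\theta$ to $r$ agents in $Y$,
then so does $\Gen(Y,r)$.

\subsection{Representation Axiom}

Call a map $\omega:N\to\{1,\dots,k\}$ \emph{balanced} if it takes each value
$\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ times.

\begin{definition}
A slate satisfies \emph{balanced justified representation (BJR)} if some
balanced map $\omega$ has the following property. For all $\beta\in\cU$ and
$\theta\in\mathbb R$, every coalition $C\subseteq N(\beta,\theta)$ with
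$|C|\ge n/k$ contains an agent $i$ with $u_i(\alpha_{\omega(i)})\ge\theta$.
\end{definition}

\section{First Component: Guarantees with Accurate Samples}\label{sec:first}

We first recall Process~2 of \citet{Fish}, writing $m$ for their sample size
$n_x$. The proofs for this section and the next are in
Appendix~\ref{app:proofs}.

\begin{process}
Given an integer $1\le m\le n$, set
\begin{equation}\label{eq:params}
\epsilon=\frac1{4k^2},\qquad a=\frac1k-\epsilon,\qquad \bar r=(a-\epsilon)\,n .
\end{equation}
Start with $S=N$. In each round $j=1,\dots,k$:
\begin{enumerate}
\item Draw a uniformly random $m$-element set $X\subseteq N$, and let
$Y=X\cap S$.
\item Let $\alpha_j=\Gen(Y,\lceil am\rceil)$ if $|Y|\ge am$, and let $\alpha_j$
be arbitrary otherwise.
\item Let $r_j=\lceil\bar r\rceil$ if $j\le n-k\lfloor\bar r\rfloor$, and let
$r_j=\lfloor\bar r\rfloor$ otherwise.
\item Remove from $S$ a set $T_j$ of $r_j$ agents with the highest values of
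$\Disc(\cdot,\alpha_j)$.
\end{enumerate}
Return the slate $\alpha_1,\dots,\alpha_k$.
\end{process}

Only two kinds of sampling error can harm this process.

\begin{definition}\label{def:misjudge}
Given $a$ and $\epsilon$, an $m$-element set $Z\subseteq N$ \emph{misjudges} a
set $R\subseteq N$ if
\begin{align*}
|R|&\le(a-\epsilon)n \quad\text{and}\quad |R\cap Z|\ge am
  &&\text{(an \emph{overestimate}), or}\\
|R|&\ge(a+\epsilon)n \quad\text{and}\quad |R\cap Z|\le am
  &&\text{(an \emph{underestimate}).}
\end{align*}
\end{definition}

Without underestimates, every coalition that deserves a statement is visible in
the sample. Without overestimates, the statement generated for the sample has
enough supporters in the population.

\begin{proposition}\label{prop:greedy}
If, in every round, the sample $X$ misjudges no member of $\cR_S$, then the
sampling process returns a slate that satisfies BJR.
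\end{proposition}

\section{Second Component: Accuracy of Random Samples}\label{sec:second}

\subsection{Structured Preferences}

The \emph{traces} of a set family $\cR$ on a set $D$ are the sets $R\cap D$ with
$R\in\cR$. The family \emph{shatters} $D$ if every subset of $D$ is a trace, and
its \emph{VC dimension} is the largest size of a shattered set. We need a single
classical fact about this notion, whose short proof we include.

\begin{lemma}[\citealp{Sauer,Shelah}]\label{lem:sauer}
A family of VC dimension at most $d$ has at most $\sum_{j=0}^d\binom{|D|}{j}$
traces on a finite set $D$.
\end{lemma}

Suppose that all utility functions belong to a class $\cF$. The VC dimension of
the \emph{statement space} $(\cU,\cF)$ is that of the family of sets
$\{u\in\cF:u(\alpha)\ge\theta\}$, where $\alpha\in\cU$ and
$\theta\in\mathbb R$. It is at least $1$, since varying $\theta$ shatters any
single function. It also bounds the VC dimension of every $\cR_S$: if $\cR_S$
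shatters a set of agents, then their utility functions are distinct and form a
shattered subset of $\cF$.

\subsection{Tilted Samples}

The following bound does not depend on $n$.

\begin{lemma}\label{lem:sample}
Let $0<\epsilon\le a\le1$ and $1\le m\le n$, and let $\cR$ be a family of
subsets of $N$ with VC dimension at most $d$. A uniformly random $m$-element set
$X\subseteq N$ misjudges some member of $\cR$ with probability at most
\[
8m\,(4/\epsilon)^d\,e^{-\epsilon^2m/(8a)} .
\]
\end{lemma}

To see why $n$ disappears, give every agent a random ticket in $[0,1]$. The fair
lottery selects the agents whose tickets are at most $p=m/n$. The lottery tilted
for $R$ moves this cutoff to a nearby value $q$ for the members of $R$. The tilt
only affects agents whose tickets lie between $p$ and $q$, and on average there
are fewer than $m$ of them. We therefore apply Lemma~\ref{lem:sauer} to these
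borderline agents alone.

\subsection{The Sampling Theorem}

Combining the two components gives our main result.

\begin{theorem}\label{thm:main}
Let the statement space have VC dimension at most $d$, let $0<\delta<1$, and put
\[
m_0=256\,k^3\bigl((2d+6)\ln(4k)+\ln(1/\delta)\bigr).
\]
For every integer $m$ with $\min\{m_0,n\}\le m\le n$, the sampling process
satisfies BJR with probability at least $1-\delta$. It makes at most $kn$
discriminative queries and at most $k$ generative queries, the latter of size at
most $m$. Its running time is bounded by a polynomial in $n$ and $k$ that does
not depend on $d$.
\end{theorem}

Since $d\ge1$ and $\ln(4k)\le2k$, we have
$m_0\le4096\,k^4\bigl(d+\ln\frac k\delta\bigr)$. Hence Theorem~\ref{thm:main}
covers the sample size of \citet{Fish} for every sufficiently large constant. It
also covers their convention of taking $m=n$ for small populations. Their
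Theorem~6 follows in full.

\section{Discussion}

In our proof, the structure of preferences enters through one quantity: the
expected number of ways in which sets of supporters can split the borderline
agents. These agents serve the same purpose as the ghost sample of \citet{VC},
in that they form a small set on which traces are counted. Unlike a ghost
sample, they never have to estimate the size of any set, so no second accuracy
argument is needed.

We have not optimized the constants, and we do not claim that the query size is
optimal. In particular, the process already asks all remaining agents about each
generated statement. It would be interesting to know whether a process that uses
these answers to guide further generative queries can work with much smaller
ones.

\appendix
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
We first settle the rounding, which does not depend on the samples. Note that
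$\bar r<n/k$.
\begin{itemize}
\item If $\bar r>\lfloor n/k\rfloor$, then $\bar r$ and $n/k$ have the same
floor and the same ceiling, and the $r_j$ sum to $n$.
\item If $\bar r\le\lfloor n/k\rfloor$, then either $\bar r$ is an integer or
$n-k\lfloor\bar r\rfloor\ge k$. So $r_j=\lceil\bar r\rceil\le\lfloor n/k\rfloor$
for all $j$, and at most $n-k\bar r=n/(2k)$ agents are never removed.
\end{itemize}
In both cases, the process never runs out of agents, and fewer than $n/k$ agents
remain at the end. Moreover, the map that sends each $T_j$ to $j$ extends to a
balanced map $\omega$.

Now let $C\subseteq N(\beta,\theta)$ with $|C|\ge n/k=(a+\epsilon)n$. Some
member of $C$ is removed. Let $j$ be the first round in which this happens, and
consider $S$, $X$, and $Y$ in that round, before the removal. Then
$C\subseteq S(\beta,\theta)$. Since $S(\beta,\theta)$ is not underestimated, at
least $\lceil am\rceil$ agents in $Y$ have utility at least $\theta$ for
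$\beta$. Hence the generative query is made, and its answer satisfies
$|S(\alpha_j,\theta)\cap X|\ge am$. Since $S(\alpha_j,\theta)$ is not
overestimated, it has at least $\lceil\bar r\rceil\ge r_j$ members, so it
contains $T_j$. Any $i\in C\cap T_j$ therefore has
$u_i(\alpha_{\omega(i)})\ge\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sauer}]
Following \citet{Pajor}, we show by induction on $|\cG|$ that any family $\cG$
of subsets of $D$ shatters at least $|\cG|$ sets. This is clear if $|\cG|\le1$.
Otherwise, take an element $i$ that lies in some but not all members, and split
$\cG$ into the members that contain $i$ and those that do not. Neither part
shatters a set containing $i$. If one part shatters $I$, so does $\cG$; if both
do, then $\cG$ also shatters $I\cup\{i\}$. This completes the induction. The
lemma follows because the family of traces shatters only sets of size at
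most~$d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The set $N$ misjudges nothing, so assume that $p=m/n<1$. Put
$\eta=\epsilon/(2a)\le1/2$. We treat the two kinds of error in parallel, taking
$\lambda=\eta$ for overestimates and $\lambda=-\eta$ for underestimates. Let
$\cB$ be the family of $m$-element sets that make an error of the chosen kind on
some member of $\cR$. For each $Z\in\cB$, fix such a member $R(Z)$.

Let $q=(1+\lambda)p/(1+\lambda p)\in(0,1)$, and note that
$|q-p|=\eta p(1-q)\le\eta p$. Give the agents independent uniform tickets
$\xi_i\in[0,1]$. For every $R\subseteq N$, define the tilted sample
\[
X_R=\{i\in R:\xi_i\le q\}\ \cup\ \{i\in N\setminus R:\xi_i\le p\}.
\]
In particular, $X_\emptyset$ contains each agent independently with probability
$p$.

\medskip\noindent\textbf{Step 1: Tilting makes a bad sample much likelier.}
For $Z\in\cB$ and $R=R(Z)$,
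\[
\frac{\PP[X_R=Z]}{\PP[X_\emptyset=Z]}
=\Bigl(\frac qp\Bigr)^{|R\cap Z|}\Bigl(\frac{1-q}{1-p}\Bigr)^{|R\setminus Z|}
=\frac{(1+\lambda)^{|R\cap Z|}}{(1+\lambda p)^{|R|}}
\ge(1+\lambda)^{|R\cap Z|}\,e^{-\lambda p|R|}.
\]
For either kind of error, Definition~\ref{def:misjudge} gives
$(1+\lambda)^{|R\cap Z|}\ge(1+\lambda)^{am}$ and
$\lambda p|R|\le(\lambda a-\eta\epsilon)m$. Since
$\ln(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le1/2$, the ratio is at
least $e^{(\eta\epsilon-a\eta^2)m}=e^{\eta\epsilon m/2}$. Summing over $Z$
yields
\begin{equation}\label{eq:key}
e^{\eta\epsilon m/2}\;\PP[X_\emptyset\in\cB]
\ \le\ \sum_{Z\in\cB}\PP[X_{R(Z)}=Z]
\ \le\ \EE\,\bigl|\{X_R:R\in\cR\}\bigr| .
\end{equation}
The last inequality holds because, for any tickets, each $Z$ with $X_{R(Z)}=Z$
is an element of $\{X_R:R\in\cR\}$.

\medskip\noindent\textbf{Step 2: There are few tilted samples.}
Let $D=\{i:\min(p,q)<\xi_i\le\max(p,q)\}$. The sets $X_R$ and $X_\emptyset$
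differ exactly on $R\cap D$. So, given the tickets, $X_R$ is determined by the
trace of $R$ on $D$. With $z=\epsilon/4\le1$, Lemma~\ref{lem:sauer} gives
\[
\bigl|\{X_R:R\in\cR\}\bigr|\le\sum_{j=0}^d\binom{|D|}j\le z^{-d}(1+z)^{|D|}.
\]
Each agent lies in $D$ independently with probability $|q-p|\le\eta p$. Hence
the expectation in \eqref{eq:key} is at most
$z^{-d}(1+z\eta p)^n\le(4/\epsilon)^de^{\eta\epsilon m/4}$, and we obtain
\[
\PP[X_\emptyset\in\cB]\le(4/\epsilon)^d\,e^{-\eta\epsilon m/4}
=(4/\epsilon)^d\,e^{-\epsilon^2m/(8a)} .
\]

\medskip\noindent\textbf{Step 3: Fixing the sample size.}
The size $|X_\emptyset|$ is binomial with mean $m$, and its most likely value is
$\lfloor(n+1)p\rfloor=m$. By Markov's inequality, it lies in
$\{0,\dots,2m-1\}$ with probability at least $1/2$, so
$\PP[|X_\emptyset|=m]\ge1/(4m)$. Conditioned on this event, $X_\emptyset$ is
distributed as $X$. Thus $\PP[X\in\cB]\le4m\,\PP[X_\emptyset\in\cB]$, and adding
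the bounds for the two kinds of error proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round draws $m\le n$ agents, makes at most one generative query of size
$|Y|\le m$, and sorts the answers to at most $n$ discriminative queries. This
gives the claims on queries and running time.

If $m=n$, no set is ever misjudged, and Proposition~\ref{prop:greedy} applies.
So let $m\ge m_0$, and put $x=m/(256k^3)$. The parameters in \eqref{eq:params}
satisfy $\epsilon\le a\le1/k$, so $\epsilon^2m/(8a)\ge2x$. Conditioned on the
earlier rounds, $\cR_S$ is a fixed family of VC dimension at most $d$, and $X$
is uniform. By Lemma~\ref{lem:sample} and a union bound over the rounds, the
hypothesis of Proposition~\ref{prop:greedy} fails with probability at most
\[
8km\,(16k^2)^d\,e^{-2x}
=2048\,k^4\,(4k)^{2d}\,x\,e^{-2x}
\le(4k)^{2d+6}\,e^{-x}
\le\delta. \qedhere
\]
\end{proof}

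\end{document}
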